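\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Price}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Yb}{\overline{Y}}
\DeclareMathOperator{\TSP}{TSP}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Exact Price of Lifetime Adjustment Costs\\ in Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
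A Bayesian bandit learner observes only the arm it plays and pays a charge whenever it changes arms. We measure its excess regret against the exact Bayes optimum without charges, and find the limit of the least expected lifetime charge compatible with a prescribed excess. The arms are independent, with Bernoulli, normal or exponential-family rewards and regular priors. The lifetime has mean $T$ and may be fixed or geometric. The limit takes three values, each given by an adaptive routing problem on the arms. One transition occurs at excess $\log T$. The other occurs at $\sqrt{\log T}$ or $\sqrt{\log T\log\log T}$, according to the model. For $K$ arms with a common prior, the least expected numbers of switches are $K-1/K$, $2K-2+1/K$ and $2K-1/K$, and the last suffices for vanishing excess. It follows that a switching fee $\lambda$ lowers the optimal expected total payoff by exactly $\lambda(2K-1/K)+o(1)$, and that an optimal policy switches $2K-1$ or $2K$ times with probability tending to one. Earlier asymptotic results on switching costs preserve the leading term of the regret. Ours identify their effect up to an additive $o(1)$.
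\end{abstract}

\section{Introduction}\label{sec:intro}
What does a charge for changing actions cost a Bayesian learner who must change actions in order to learn? Such a learner cannot hold an action and keep learning about the alternatives. The charge affects its data as well as its decisions.

Take two Bernoulli arms with independent uniform success probabilities, $T$ pulls, and a fee $\lambda>0$ for each switch. Neither the problem with the fee nor the problem without it has a known closed-form solution. We show that the difference of their optimal values tends to $7\lambda/2$. Number the arms in order of first use. With probability tending to one, an optimal policy visits them in the order $1,2,1,2$ when arm $2$ is better, and in the order $1,2,1,2,1$ when arm $1$ is better. Its expected total reward before fees is within $o(1)$ of what unlimited free switching would give. The same holds under discounting, where the benchmark is the Gittins index policy.

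Our general question comes from Nguyen \cite{nguyen}, who prescribes an excess over the uncharged Bayes policy and asks whether it can be met at finite expected lifetime charge. That paper answers the question for exogenous observations and lists action-dependent observations among the settings it leaves untreated. We study the basic model of that kind, the $K$-armed bandit, and compute the limiting value of the least charge.

Theorem~\ref{thm:main} shows that this value is a staircase in the permitted excess. If the excess may be much larger than $\log T$, the learner visits every arm once and moves to the best. If it must be much smaller than $\log T$, the learner needs a second pass through the inferior arms. Below a second threshold near $\sqrt{\log T}$, it must also go to the best arm between the two passes. No further charge is needed to make the excess tend to zero. For comparison, the optimal Bayes regret under smooth priors has order $(\log T)^2$ \cite{lai}.

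The main difficulty is to work within $o(1)$ of a benchmark that we cannot evaluate. Near ties between arms have small probability but can carry most of the regret. We avoid evaluating their contribution by modifying an arbitrary policy only on the event that an initial screening finds a clear leader. On that event the problem separates, with error $o(1)$, into one stopping problem for each inferior arm. The same modification gives both the construction and the converse.

Section~\ref{sec:model} states the theorem, and Section~\ref{sec:consequences} derives the price of switching. Section~\ref{sec:verification} verifies the estimates needed from each reward model. Section~\ref{sec:proof} and the two appendices contain the proof.

\subsection{Related work}
\paragraph{Costly adjustment and switching budgets.}
Without charges, an index policy solves the discounted bandit \cite{gittins}. Banks and Sundaram \cite{banks} show that no index is optimal in general once switching is costly. Asawa and Teneketzis \cite{asawa} characterize optimal policies in part, and Guha and Munagala \cite{guha} give constant-factor approximations for metric costs. Agrawal, Hegde and Teneketzis \cite{agrawal} attain the Lai--Robbins bound \cite{lairobbins} with $o(\log T)$ expected switches. Brezzi and Lai \cite{brezzi} use block experimentation to retain first-order optimality under switching costs. Jin, Xu, Xiao and Gu \cite{jin} reach the Gaussian Lai--Robbins constant with a bounded expected number of rounds. These guarantees are multiplicative or first-order. We know of no earlier result that bounds the loss of Bayes value by a constant in our models.

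Simchi-Levi and Xu \cite{simchi} find phase transitions, and a role for Hamiltonian paths, in minimax regret under a hard switching budget. Their phases are powers of $T$. Ours concern expected charge and additive excess over the Bayes optimum. In the exogenous model of \cite{nguyen}, actions are continuous, policies are horizon-independent, and a fixed fee makes every sublogarithmic excess unattainable. Neither that theorem nor ours implies the other.

\paragraph{Staged sampling and Bayes risk.}
Our policy samples all arms, measures the leader, tests the others against it and commits, with a fallback for unresolved cases. This pattern is the double explore-then-commit scheme of \cite{jin}. The screening is batched elimination, as in \cite{perchet}. Running a policy on stored rewards is a device from delayed-feedback learning \cite{joulani}, and our change of measure is that of \cite{lairobbins}. Lorden \cite{lorden77} uses one-sided stopping problems to approach the Bayes risk of sequential tests to within a vanishing fraction of the cost of one observation. The new ingredients here are a reduction of this accuracy for bandits, the resulting control of the sample sizes of every near-optimal policy, and the routing lower bounds.

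\section{Model and main characterization}\label{sec:model}
\paragraph{Notation.}
Limits are taken as $T\to\infty$, with the number of arms, reward family, priors and charges fixed. Put $L=\log T$ and $h=\log L$. We write $x\ll y$ for $x=o(y)$ and $\E[X;D]$ for $\E[X\ind_D]$. Constants $C$ depend only on the fixed data and may change from line to line. Subscripts show additional dependence.

\subsection{Bayesian decisions and information}
Let $(P_x)$ be a nondegenerate one-parameter natural exponential family with open natural parameter space, indexed by its mean. Write $v(x)$ for the variance and $\vartheta(x)$ for the natural parameter. Then $\vartheta'=1/v$, and the Kullback--Leibler divergence is $d(x,y)=\int_x^y(u-x)v(u)^{-1}\,du$.

There are $K\ge2$ arms, with independent means $\mu_i$ having densities $p_i$. Given $\mu=(\mu_i)$, the rewards $Y_{i,n}\sim P_{\mu_i}$ are independent, and the $n$th pull of arm $i$ reveals $Y_{i,n}$. Write $\Pp_\mu,\E_\mu$ for conditioning on $\mu$, and $\Yb_{i,n}$ for the average of $Y_{i,1},\dots,Y_{i,n}$. The almost surely unique best arm is $i^*$. Put $\mu^*=\mu_{i^*}$, $\Delta_i=\mu^*-\mu_i$ and $d_i=d(\mu_i,\mu^*)$.

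A policy is an infinite sequence of arms $A=(A_t)_{t\ge1}$ with $A_t$ measurable for $\F_{t-1}$. Here $\F_t$ is generated by an independent private seed and the first $t$ observed rewards. Let $N_i(t)=N_i^A(t)$ count the pulls of arm $i$ through time $t$. Payoffs accrue during a lifetime $H\in\{1,2,\dots\}$, which has mean $T$ and is independent of everything else. A policy may depend on the law of $H$.

\subsection{Excess and lifetime charge}
Define the realized regret, Bayes regret and excess by
\[
 \ell(A)=\sum_i\Delta_iN_i(H),\qquad \RR_T(A)=\E\ell(A),\qquad
 \EE_T(A)=\RR_T(A)-\inf_{A'}\RR_T(A').
\]
A \emph{charge} is a function $c$ on ordered pairs of arms with $c(i,i)=0$, $c(i,j)>0$ for $i\ne j$, and $c(i,k)\le c(i,j)+c(j,k)$. Symmetry is not required. The lifetime charge is $V_c(A)=\sum_{t=2}^Hc(A_{t-1},A_t)$, and $S(A)$ is the number of switches through time $H$. We study
\[
 \VV_T(G)=\inf\{\E V_c(A):\EE_T(A)\le G\},\qquad
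 \Price_T(c)=\inf_A\{\EE_T(A)+\E V_c(A)\}.
\]
The first is the least charge at prescribed excess $G$. The second is the \emph{price} of the charge. It equals the optimal expected total reward without charges minus the optimal expected total reward net of charges.

\subsection{Statistical assumptions}
\begin{assumption}[Lifetime]\label{ass:life}
For every integer $t\ge0$, $\E(H-t)^+\le T\,\Pp(H>t)$.
\end{assumption}
Thus the expected remaining lifetime never exceeds $T$. This covers the fixed horizon $H=T$. It also covers geometric $H$, which amounts to discounting rewards and charges by the factor $1-1/T$. Subtracting from $\E H=T$ gives
\begin{equation}\label{eq:life}
 T\,\Pp(H\le t)\le\E\min\{H,t\}\le t .
\end{equation}

\begin{assumption}[Rewards and priors]\label{ass:model}
One of the following holds.
\begin{itemize}
\item[\textup{(E)}] The priors are supported on a common compact interval $I=[a,b]$ inside the open range of means.
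\item[\textup{(B)}] Rewards are Bernoulli and $I=[a,b]=[0,1]$.
\item[\textup{(N)}] Rewards are normal with unit variance, and each prior is a nondegenerate normal law.
\end{itemize}
Under \textup{(E)} and \textup{(B)}, $\dist(x,\partial I)^\alpha/C\le p_i(x)\le C$ on $I$ for some $\alpha\ge0$.
\end{assumption}
The priors may differ between arms. Case (B) includes all Beta priors with parameters at least one. Set
\[
 \chi=1\ \text{ under (E)},\qquad \chi=\log\log T\ \text{ under (B) and (N)},\qquad s_T=\sqrt{\chi\log T}.
\]

\subsection{Routes and characterization}
Let $w(i,j)$ be the least charge of a walk from $i$ to $j$ that contains every arm. The cost $\TSP(c)=w(i,i)$ of a cheapest closed tour does not depend on $i$. An \emph{adaptive order} is a random permutation $\sigma$ of the arms in which $\sigma_1$ is constant and $\sigma_{k+1}$ is a measurable function of $(\sigma_l,\mu_{\sigma_l})_{l\le k}$. It describes a traveler who learns each mean on arrival. Define
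\[
 \Gamma_r(\sigma)=\sum_{k=1}^{K-1}c(\sigma_k,\sigma_{k+1})+
 \begin{cases}
 c(\sigma_K,i^*)+\TSP(c),&r=1,\\
 w(\sigma_K,i^*),&r=2,\\
 c(\sigma_K,i^*),&r=3,
 \end{cases}
 \qquad \TT_r=\inf_\sigma\E\Gamma_r(\sigma).
\]
These values involve only the priors and the charge.

\begin{theorem}[Least charge at prescribed excess]\label{thm:main}
Under Assumptions~\ref{ass:life} and~\ref{ass:model}, for every charge $c$ and excess profile $G=G(T)$,
\[
 \lim_{T\to\infty}\VV_T(G)=
 \begin{cases}
 \TT_1,&\text{if }\ 1/\log T\ll G\ll s_T,\\
 \TT_2,&\text{if }\ s_T\ll G\ll\log T,\\
 \TT_3,&\text{if }\ \log T\ll G\ll T.
 \end{cases}
\]
\end{theorem}

\paragraph{Why these thresholds appear.}
An inferior arm needs about $L/d(\mu_i,\mu^*)$ pulls. To meet this requirement to within $G$ pulls, the learner must know $\mu^*$ to accuracy about $G/L$ when it leaves the arm for good. Accuracy $o(1)$ requires a visit to every arm. During that first pass, any arm may yet prove much worse than an unvisited one, so only $O(L/\chi)$ pulls of it are safe. The first pass therefore gives accuracy $\sqrt{\chi/L}=s_T/L$. Anything finer requires more time at the best arm before the other arms are finished.

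\paragraph{Proof route.}
Proposition~\ref{prop:sizes} determines the sample sizes of every policy with small excess. Section~\ref{sec:necessity} deduces the route such a policy must take. Section~\ref{sec:sufficiency} builds a policy with excess $O(1/L)$ and obtains the other two regimes by drawing its samples in advance.

\section{The price of switching and revision complexity}\label{sec:consequences}
The assumptions of Theorem~\ref{thm:main} remain in force. Call a family of policies, indexed by $T$, \emph{nearly optimal} if $\EE_T(A)+\E V_c(A)\le\Price_T(c)+o(1)$. This includes the exact solutions of the bandit problem with switching costs.

\begin{corollary}[Exact price]\label{cor:price}
$\Price_T(c)\to\TT_1$. Every nearly optimal family has $\EE_T(A)\to0$ and $\E V_c(A)\to\TT_1$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} with $G=L^{-1/2}$ gives $\limsup\Price_T(c)\le\TT_1$. A nearly optimal family therefore has bounded excess, and the theorem with constant $G$ gives $\liminf\E V_c(A)\ge\TT_1$. All claims follow because excess is nonnegative.
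\end{proof}

\begin{corollary}[Fixed fee]\label{cor:fee}
Let $c(i,j)=\lambda$ for all $i\ne j$.
\begin{enumerate}
\item[(a)] With a common prior, the limits are those of Table~\ref{tab:fee}, and $\Price_T(c)\to\lambda(2K-1/K)$. Every nearly optimal family satisfies $\Pp(S(A)=2K-1)\to1/K$ and $\Pp(S(A)=2K)\to1-1/K$.
\item[(b)] For two arms with possibly different priors, $\Price_T(c)\to\lambda\{3+\min_i\Pp(i^*=i)\}$. If one arm is less likely to be best, every nearly optimal family starts with that arm with probability tending to one.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $Z=\ind_{\{\sigma_K=i^*\}}$. Then $\Gamma_1=\lambda(2K-Z)$, $\Gamma_2=\lambda(2K-2+Z)$ and $\Gamma_3=\lambda(K-Z)$. With a common prior, $\mu_{\sigma_1},\dots,\mu_{\sigma_K}$ are iid for every adaptive order, so $\E Z=1/K$. For $K=2$ and any priors, $\E\Gamma_1=\lambda\{3+\Pp(\sigma_1=i^*)\}$. This gives the limits.

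Now let $\sigma$ be the order in which a nearly optimal policy first visits the arms. By Proposition~\ref{prop:route}, the integer $S(A)-(2K-Z)$ is nonnegative with probability tending to one. It is bounded below, and Corollary~\ref{cor:price} gives $\lambda\E S(A)\to\TT_1\le\E\Gamma_1(\sigma)$. Hence this integer is zero with probability tending to one, and $\E\Gamma_1(\sigma)\to\TT_1$. The remaining claims follow.
\end{proof}

\begin{table}[h]
\centering
\caption{Limit of the least expected number of switches under a common prior.}\label{tab:fee}
\begin{tabular}{lcc}\toprule
Permitted excess & $K$ arms & Two arms\\\midrule
$1/\log T\ll G\ll s_T$ & $2K-1/K$ & $7/2$\\
$s_T\ll G\ll\log T$ & $2K-2+1/K$ & $5/2$\\
$\log T\ll G\ll T$ & $K-1/K$ & $3/2$\\\bottomrule
\end{tabular}
\end{table}

\section{Verification of the model estimates}\label{sec:verification}
All bounds from now on are for sufficiently large $T$. A quantity is \emph{negligible} if it is $O(L^{-k})$ for every $k$.

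\paragraph{Bounded means.}
Under (N), condition each prior on $I=[a,b]=[-L/2,L/2]$. Normal tails show that this changes probabilities by at most $e^{-L^2/C}$, and changes $\RR_T(A)$ and $\E V_c(A)$ by $O(1/T)$, uniformly in $A$. It affects neither the theorem nor convergence in probability. We may therefore assume $b-a\le L$ in every case. We also have $\E\Delta_i\le C$, and the density of $\Delta_i$ on $(0,\infty)$ is at most $\sup p_i\le C$. Since $v\le C$ on $I$, we have $d_i\ge\Delta_i^2/C$.

For small $\epsilon\ge L^{-101}$, let $I_\epsilon=[a+\epsilon,b-\epsilon]$ under (E) and (B). Under (N), let $I_\epsilon=\{|x|\le C_1\sqrt{\log(1/\epsilon)}\}$ with $C_1$ large. For a fixed $\kappa\ge1$,
\begin{equation}\label{eq:interior}
 \Pp(\mu_i\notin I_\epsilon)\le C\epsilon,\qquad
 p_i(x)\ge\epsilon^{\kappa-1}/C\ \text{ and }\ v(x)\ge\epsilon/C\quad\text{if }\dist(x,I_\epsilon)\le\epsilon/2.
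\end{equation}
Let $\Theta_\epsilon$ be the set of points of $I_\epsilon^K$ whose coordinates differ pairwise by at least $\epsilon$. Then $\Pp(\mu\notin\Theta_\epsilon)\le C\epsilon$.

\paragraph{Scales and likelihoods.}
Fix
\[
 z=L^{1/16},\qquad M=\lceil L^{50}\rceil,\qquad \delta=M^{-2},\qquad \eta=\delta^{\kappa+2},\qquad t_0=\lfloor\delta T\rfloor.
\]
Let $\psi(x)=x$ under (E) and (N), and $\psi(x)=\sqrt x-\sqrt{1-x}$ under (B). The transformed gap $\rho_i=\psi(\mu^*)-\psi(\mu_i)$ satisfies $\min\{\rho_i,\rho_i^2/4\}\le\Delta_i\le\rho_i$. Define
\[
 \Omega_0=\bigl\{|\psi(\Yb_{i,n})-\psi(\mu_i)|\le z/\sqrt n\ \text{ for all }i\text{ and }1\le n\le M\bigr\},\qquad
 \Omega_1=\Omega_0\cap\{\mu\in I_\delta^K\}.
\]
On $\Omega_0$, the same bound holds for $|\Yb_{i,n}-\mu_i|$. Let $q_{i,n}(x)$ be the likelihood of the first $n$ rewards of arm $i$, and put $\Lambda_{i,n}(x)=\log\{q_{i,n}(\mu_i)/q_{i,n}(x)\}$. Direct calculation gives
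\begin{equation}\label{eq:lik}
 \log\frac{q_{i,n}(y)}{q_{i,n}(x)}=nd(y,x)+n\{\vartheta(y)-\vartheta(x)\}(\Yb_{i,n}-y),\qquad
 \Lambda_{i,n}'(x)=\frac{n(x-\Yb_{i,n})}{v(x)}.
\end{equation}
Also $\Lambda_{i,n}(x)=n\{d(\Yb_{i,n},x)-d(\Yb_{i,n},\mu_i)\}$ whenever $\Yb_{i,n}\in I$. For $i\ne i^*$, set
\[
 \nu_i^\pm=\min\{n:\Lambda_{i,n}(\mu^*)\ge L\pm h^2\},\qquad \nu_i=\min\{\nu_i^-,M\},
\]
and put $\nu_{i^*}=0$.

\begin{lemma}[Model estimates]\label{lem:model}
\leavevmode
\begin{enumerate}
\item[(a)] $\Pp_\mu(|\Yb_{i,n}-\mu_i|>u)\le2e^{-n\min\{u,u^2\}/C}$, and $\sup_\mu\Pp_\mu(\Omega_0^c)$ is negligible.
\item[(b)] For all data, $m\ge\max\{n,1\}$ and $y\in I_\epsilon$, we have $q_{i,n}(y)\le C\epsilon^{-\kappa}\sqrt m\int p_iq_{i,n}$. In particular, the posterior density is at most $C\epsilon^{-\kappa}\sqrt m$ on $I_\epsilon$.
\item[(c)] On $\Omega_1$, for $i\ne i^*$ and $n\le M$, $\Lambda_{i,n}(\mu^*)\le C\chi(n\min\{\rho_i^2,1\}+z^2)$.
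\item[(d)] For $\mu\in I_\delta^K$ and $i\ne i^*$,
\[
 \E_\mu(\nu_i^+-\nu_i^-)\le Ch^2/\Delta_i^2,\qquad \E_\mu|\Lambda_{i,\nu_i^-}(\mu^*)-L|\le Ch^2.
\]
For fixed $\epsilon$ and $\mu\in\Theta_\epsilon$, also $\E_\mu|\nu_i-L/d_i|\le C_\epsilon\sqrt L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The cumulant function of a centered reward is at most $Cs^2$ for $|s|\le1/C$, uniformly on $I$. Chernoff's bound gives the first claim. It bounds the failure probability of each condition in $\Omega_0$ by $2e^{-z/C}$ under (E) and (N). Under (B), use $\Pp_\mu(nd(\Yb_{i,n},\mu_i)\ge u)\le2e^{-u}$ and the Hellinger bound $\{\psi(x)-\psi(y)\}^2\le2d(x,y)$. Sum over the $KM$ conditions.

(b) For $x$ on one side of $y$, the last term of the first identity in \eqref{eq:lik} is nonpositive. If also $|x-y|\le\epsilon/(2\sqrt m)$, then \eqref{eq:interior} gives $nd(y,x)\le C$, so $q_{i,n}(x)\ge q_{i,n}(y)/C$. Integrate over these $x$, using the lower bound on $p_i$.

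(c) Under (E) and (N), \eqref{eq:lik} gives $\Lambda_{i,n}(\mu^*)\le Cn\rho_i^2+C\rho_iz\sqrt n$, and $\rho_i^2\le C\chi$ on $\Omega_1$. Under (B), the inequality $t\log t-t+1\le C(1+\log^+t)(\sqrt t-1)^2$ gives $d(x,y)\le Ch\{\psi(x)-\psi(y)\}^2$ for $y\in I_\delta$. Hence $\Lambda_{i,n}(\mu^*)\le nd(\Yb_{i,n},\mu^*)\le Chn(\rho_i+z/\sqrt n)^2$, with $\rho_i\le2$.

(d) Under $\Pp_\mu$, the sequence $\Lambda_{i,n}(\mu^*)$ is a random walk whose step $W$ has mean $d_i>0$. Lorden's inequality \cite{lorden70} bounds its expected overshoot at first passage of any positive level by $\E_\mu(W^+)^2/\E_\mu W$. This is at most $C$ under (E), and at most $d_i+2\le Ch$ under (N). Under (B), each step is at most $\log(1/\delta)\le Ch$. So the expected overshoot is always at most $Ch$. This proves the second bound, and Wald's identity gives $d_i\E_\mu(\nu_i^+-\nu_i^-)\le2h^2+Ch$. On $\Theta_\epsilon$, Wald's second identity gives $\E_\mu\{\Lambda_{i,\nu_i^-}(\mu^*)-d_i\nu_i^-\}^2\le C_\epsilon L$. The last claim follows, since $M\ge L/d_i$.
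\end{proof}

\section{Proof of the characterization}\label{sec:proof}

\subsection{Small excess determines the sample sizes}\label{sec:sizes}
All policies are run on the same rewards $(Y_{i,n})$. A \emph{prefix} $\Pi$ is a policy stopped after a bounded number of pulls. The policy $\Pi\triangleright A$ first runs $\Pi$. It then simulates $A$ from the beginning, supplying rewards already seen from memory and pulling an arm only when $A$ requests a new reward. Appendix~\ref{app:simulation} proves the next lemma.

\begin{lemma}[Simulation and auxiliary policies]\label{lem:sim}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Pi$ ends with counts $n_i$, then $N_i^{\Pi\triangleright A}(t)\le\max\{n_i,N_i^A(t)\}$. Hence
\[
 \ell(\Pi\triangleright A)\le\ell(A)+\sum_i\Delta_i\{n_i-N_i^A(H)\}^+.
\]
At most $1+S(A)$ switches occur between the end of the prefix and time $H$.
\item[(b)] There is a policy $U$ that makes at most $CL$ switches and satisfies
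\[
 \E_\mu\ell(U)\le\bar\ell(\mu):=CL\sum_{i\ne i^*}\{\Delta_i+(\Delta_i+1/T)^{-1}\},\qquad \E\bar\ell(\mu)\le CL^2.
\]
\item[(c)] There is a policy $B$ with $\EE_T(B)\le C/L$ and $\E[S(B)^2]\le CL^8$.
\end{enumerate}
\end{lemma}

We first show that every policy with moderate regret makes the first $\nu_i$ pulls of arm $i$, and makes them early.

\begin{lemma}[Forced exploration]\label{lem:forced}
If $\RR_T(A)\le L^3$, then the event
\[
 \Omega_A=\Omega_1\cap\{H\ge2t_0\}\cap\{N_i(t_0)\ge\nu_i\text{ for all }i\}
\]
has probability at least $1-C\delta$.
\end{lemma}
\begin{proof}
The first two events fail with probability at most $C\delta$, by \eqref{eq:life}, \eqref{eq:interior} and Lemma~\ref{lem:model}(a). Fix $\mu\in I_\delta^K$, $i\ne i^*$ and $u\in[\eta/2,\eta]$. Obtain $\mu'$ from $\mu$ by replacing $\mu_i$ with $\mu^*+u$. On $\Omega_0\cap\{N_i(t_0)<\nu_i\}$, the derivative in \eqref{eq:lik} gives
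\[
 \Lambda_{i,N_i(t_0)}(\mu^*+u)\le L-h^2+CM(L+z)\eta/\delta\le L-h^2+1.
\]
The left side is the log-likelihood ratio of $\Pp_\mu$ to $\Pp_{\mu'}$ on $\F_{t_0}$. Under $\mu'$, each pull of another arm has regret at least $\eta/2$. Therefore
\[
 \Pp_\mu(\Omega_0,\ N_i(t_0)<\nu_i)\le e^{1-h^2}T\,\Pp_{\mu'}(N_i(t_0)<M)
 \le\frac{Ce^{-h^2}T}{\eta t_0}\,\E_{\mu'}\ell(A).
\]
Average uniformly over $u$, and integrate over $\mu\in I_\delta^K$ with $i\ne i^*$. By \eqref{eq:interior}, the resulting measure of $\mu'$ has density at most $C\eta^{-1}\delta^{1-\kappa}$ relative to the prior. The integral is thus at most $e^{-h^2}$ times a fixed power of $L$, which is negligible.
\end{proof}

\paragraph{Screening.}
The prefix $\Pi_1$ starts with all arms active. In round $k=1,\dots,44$, it brings each active arm in turn to $m_k=\lceil L^{k/2}\rceil$ pulls. It then deactivates every arm whose value of $\psi(\Yb_{i,m_k})$ is more than $3z/\sqrt{m_k}$ below the largest active value. It stops when one arm remains or round $44$ ends. The order in round one may depend on the data in any way. Let $n_i$ be the final counts and $\G$ the final information. Let $F\in\G$ be the event that a single arm remains, and call that arm $J$.

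On $\Omega_0$, the best arm stays active. An arm deactivated in round $k$ has $\rho_i\ge z/\sqrt{m_k}$, and an arm surviving round $k$ has $\rho_i\le5z/\sqrt{m_k}$. Since the gaps have bounded densities, screening ends after one round with probability tending to one, and
\begin{equation}\label{eq:screen}
 \Pp(F^c)\le CL^{-10},\qquad J=i^*\ \text{ and }\ \min_{i\ne J}\Delta_i\ge L^{-22}\quad\text{on }F\cap\Omega_0.
\end{equation}
The survival bound also gives $n_i\min\{\rho_i^2,1\}\le CL^{5/8}$. By Lemma~\ref{lem:model}(c), $n_i<\nu_i$ on $\Omega_1$ for every $i\ne i^*$. Lemmas~\ref{lem:sim}(a) and~\ref{lem:forced} now show that screening is almost free. If $\RR_T(A)\le L^3$, then
\begin{equation}\label{eq:free}
 \E\{\ell(\Pi_1\triangleright A)-\ell(A)\}^+\le KLm_{44}\Pp(\Omega_A^c)\le L^{-2}.
\end{equation}

\paragraph{Finishing.}
Given $\G$, the arms remain independent. For $x\le b$, define
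\begin{equation}\label{eq:stop}
 \varphi_i(x)=\min_\tau\E\bigl[(x-\mu_i)^+\tau+T(\mu_i-x)^+\ind_{\{\tau<M\}}\bigm|\G\bigr],
\end{equation}
where $\tau$ ranges over stopping times for the rewards of arm $i$ with $n_i\le\tau\le M$. Stopping before $M$ represents discarding the arm in favor of a known mean $x$. Backward induction gives an optimal rule that is measurable in $x$ and the data. Put
\[
 \Phi=\sum_i\E[\varphi_i(\mu_J);F,\ J\ne i].
\]
On $F$, the \emph{finishing stage} continues as follows.
\begin{enumerate}
\item Pull $J$ another $\lceil\eta^{-3}\rceil$ times. If these new rewards have average $y$, set $X=\min\{b,y-\eta/2\}$.
\item Follow a cheapest closed tour from $J$. Sample each $i\ne J$ up to an optimal stopping time $\tau_i$ for $\varphi_i(X)$, skipping the arm if $\tau_i=n_i$.
\item If every $\tau_i<M$, play $J$ forever. Otherwise start $U$ on fresh rewards. Call the latter event $F'\subset F$.
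\end{enumerate}
No continuation does appreciably better on $F$, however often it switches. Appendix~\ref{app:finish} proves this in the following form.

\begin{lemma}[Optimality of the finishing stage]\label{lem:finish}
\leavevmode
\begin{enumerate}
\item[(a)] Every policy $A$ that begins with $\Pi_1$ has $\E[\ell(A);F]\ge\Phi-L^{-2}$.
\item[(b)] If it uses the finishing stage on $F$, then $\E[\ell(A);F]\le\Phi+L^{-2}$ and $\Pp(F')\le CL^{-26}$.
\item[(c)] $\Phi\le\sum_i\E[\Delta_i\nu_i;F\cap\Omega_1]+Ch^3$.
\end{enumerate}
\end{lemma}

For any policy $A$, let $\widehat A$ run $\Pi_1$, use the finishing stage on $F$, and continue as $\Pi_1\triangleright A$ on $F^c$. If $\RR_T(A)\le L^3$, then Lemma~\ref{lem:finish} and \eqref{eq:free} give
\begin{equation}\label{eq:splice}
 \RR_T(\widehat A)\le\Phi+\E[\ell(\Pi_1\triangleright A);F^c]+L^{-2}
 \le\RR_T(\Pi_1\triangleright A)+2L^{-2}\le\RR_T(A)+3L^{-2}.
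\end{equation}
The event $F$ is determined by the rewards, so it is defined even when $A$ does no screening.

\begin{proposition}[Sample sizes]\label{prop:sizes}
If $\EE_T(A)\le L^2$, then $\Pp(F\cap\Omega_A)\ge1-CL^{-10}$ and
\begin{equation}\label{eq:sizes}
 \sum_i\E\bigl[\Delta_i\{N_i(H)-\nu_i\};F\cap\Omega_A\bigr]\le\EE_T(A)+Ch^3.
\end{equation}
Every integrand is nonnegative.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:sim}(b) gives $\RR_T(A)\le L^3$, so Lemma~\ref{lem:forced} applies. By the first inequality in \eqref{eq:splice} and by \eqref{eq:free},
\[
 \RR_T(A)-\EE_T(A)\le\RR_T(\widehat A)\le\Phi+\E[\ell(A);F^c]+2L^{-2}.
\]
The regret on $F^c$ cancels, leaving $\E[\ell(A);F]\le\Phi+\EE_T(A)+2L^{-2}$. Restrict the left side to $F\cap\Omega_A$ and apply Lemma~\ref{lem:finish}(c). Replacing $\Omega_1$ there by $\Omega_A$ costs at most $CLM\delta\le1$.
\end{proof}

For such policies, Markov's inequality and Lemma~\ref{lem:model}(d) give, on $\{i\ne i^*\}$,
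\begin{equation}\label{eq:op}
 N_i(H)-\nu_i=O_{\Pp}(\EE_T(A)+h^3),\qquad \nu_i=L/d_i+O_{\Pp}(\sqrt L).
\end{equation}
Moreover, $\nu_i\le N_i(t_0)\le N_i(2t_0)\le N_i(H)$ with probability tending to one.

\subsection{Necessity: from small excess to a route}\label{sec:necessity}
Let $\sigma$ list the arms in the order in which $A$ first pulls them, followed by any unpulled arms in increasing order. Generate each reward from its mean and an independent uniform variable. When these uniforms and the private seed are fixed, $\sigma$ is an adaptive order. Hence $\E\Gamma_r(\sigma)\ge\TT_r$. Since $\Gamma_r$ is bounded, the next proposition proves all three lower bounds in Theorem~\ref{thm:main}.

\begin{proposition}[Forced routes]\label{prop:route}
For a family of policies, $\Pp\{V_c(A)\ge\Gamma_r(\sigma)\}\to1$ in each of the following cases: $r=3$ and $\EE_T(A)\ll T$; $r=2$ and $\EE_T(A)\ll L$; $r=1$ and $\EE_T(A)\ll s_T$.
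\end{proposition}
\begin{proof}
Call an event \emph{typical} if its probability tends to one. Let $\zeta_j$ be the time of the first pull of arm $j$, and let $\zeta=\max_j\zeta_j$. We repeatedly use the fact that $\mu_j$ is independent of the collection consisting of $\zeta_j$, the history before $\zeta_j$ and the other means.

\emph{Case $r=3$.}
Let $t_1=\lceil\sqrt{T(1+\RR_T(A))}\rceil$, so that $1+\RR_T(A)\ll t_1\ll T$. By \eqref{eq:life}, $H\ge2t_1$ is typical. Independence of $H$ then gives $\E\sum_{t\le2t_1}\Delta_{A_t}=o(t_1)$. So only $o_{\Pp}(t_1)$ of these pulls are inferior, and typically $i^*$ is pulled in both $[1,t_1]$ and $(t_1,2t_1]$.

Fix $y$ in the interior of the prior support. The event $\{\zeta_j>t_1,\ \max_{i\ne j}\mu_i\le y\}$ is independent of $\{\mu_j>y\}$. On their intersection, $i^*$ is not pulled by time $t_1$. The first event therefore has vanishing probability. Letting $y$ increase to the top of the support shows that $\zeta\le t_1$ is typical. Thus the policy visits every arm and later pulls $i^*$ within its lifetime. The triangle inequality gives $V_c(A)\ge\Gamma_3(\sigma)$.

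\emph{Case $r=2$.}
By \eqref{eq:op}, both $d_iN_i(t_0)/L$ and $d_iN_i(2t_0)/L$ tend to one in probability on $\{i\ne i^*\}$. In particular, $i^*$ is typically pulled in $(t_0,2t_0]$, and $2t_0\le H$. For $i\ne j$, put $Z_{ij}=N_i(\min\{\zeta_j,t_0\})$. Fix $y<y'$ in the interior of the support. The event
\[
 D=\{\mu_i<y,\ Z_{ij}\ge L/d(\mu_i,y)\}
\]
is independent of $\{\mu_j>y'\}$. On their intersection, $i\ne i^*$ and $d_iN_i(t_0)/L\ge d(\mu_i,y')/d(\mu_i,y)>1$. This lower bound does not depend on $T$, so $\Pp(D)\to0$.

On $D^c\cap\{i\ne i^*,\ \mu^*<y\}$, we have $d_iZ_{ij}/L<d_i/d(\mu_i,y)<1$. Letting $y$ increase shows that typically $Z_{ij}<N_i(t_0)$ for all $i\ne i^*$ and $j\ne i$. Thus every inferior arm is pulled during $[\zeta,t_0]$, and $i^*$ is pulled afterwards. The charge from time $\zeta$ onward is at least $w(\sigma_K,i^*)$.

\emph{Case $r=1$: the first pass is short.}
We claim that
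\begin{equation}\label{eq:short}
 Z_{ij}=O_{\Pp}(L/\chi)\qquad\text{for all }i\ne j.
\end{equation}
Fix $\epsilon$, and choose $y_T$ with $\Pp(\mu_j>y_T)=L^{-1/4}$. Under (E) and (B), $b-y_T\le CL^{-1/(4\alpha+4)}$. Under (N), $y_T\ge\sqrt h/C$. In each case $y_T$ lies above $I_{\epsilon/2}$, and $d(x,y_T)\ge\chi/C_\epsilon$ for $x\in I_{\epsilon/2}$. For (B), this uses $d(x,y)\ge-(1-x)\log(1-y)-\log2$.

Let $n=\lceil2C_\epsilon L/\chi\rceil$. On $\Omega_0\cap\{\mu_i\in I_\epsilon,\ \mu_j>y_T\}$, we have $\Yb_{i,n}\in I_{\epsilon/2}$ and
\[
 \Lambda_{i,n}(\mu^*)\ge n\{d(\Yb_{i,n},y_T)-d(\Yb_{i,n},\mu_i)\}\ge2L-C'_\epsilon z^2\ge L.
\]
On this event $\nu_i\le n$ and $\Delta_i\ge1/C'_\epsilon$. The event $D'=\{\mu_i\in I_\epsilon,\ Z_{ij}\ge2n\}$ is independent of $\mu_j$, so \eqref{eq:sizes} gives
\[
 (n/C'_\epsilon)\{\Pp(D')L^{-1/4}-CL^{-10}\}\le\EE_T(A)+Ch^3=o(s_T).
\]
Since $\chi s_TL^{-3/4}\to0$, we get $\Pp(D')\to0$. Letting $\epsilon\downarrow0$ proves \eqref{eq:short}.

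\emph{Case $r=1$: a final exit requires an accurate estimate.}
By \eqref{eq:op}, there is a deterministic $k_T\ll s_T$ such that typically $0\le N_i(t_0)-\nu_i^-\le k_T$ for all $i\ne i^*$. Given $\mu$, the $k_T$ steps of the random walk $\Lambda_{i,n}(\mu^*)$ after $\nu_i^-$ are iid and integrable. Their absolute values therefore sum to $O_{\Pp}(k_T)$. With Lemma~\ref{lem:model}(d), this gives
\begin{equation}\label{eq:pin}
 \Lambda_{i,N_i(t_0)}(\mu^*)=L+o_{\Pp}(s_T)\qquad\text{on }\{i\ne i^*\}.
\end{equation}
Fix $Q<\infty$ and $i\ne j$. For any family of $(\F_t)$-stopping times $\xi\le t_0$, we claim that
\begin{equation}\label{eq:exit}
 \Pp\{i^*=j,\ N_j(\xi)\le QL/\chi,\ N_i(\xi)=N_i(t_0)\}\to0.
\end{equation}
Fix $\epsilon,\gamma>0$ and now write $n=N_i(\xi)$. If $n\ge\epsilon L$, let
\[
 \mathcal X=\{x\in I_\epsilon:x\ge\Yb_{i,n}+\epsilon,\ |\Lambda_{i,n}(x)-L|\le\gamma s_T\},
\]
and otherwise let $\mathcal X$ be empty. By \eqref{eq:op}, \eqref{eq:pin} and the law of large numbers, the event in \eqref{eq:exit} implies $\mu_j\in\mathcal X$, outside an event whose upper limiting probability is at most some $\omega(\epsilon)$. Here $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$, and $\omega$ does not depend on $\gamma$.

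The set $\mathcal X$ is determined by $\F_\xi$ and $\mu_i$. For $x\ge\Yb_{i,n}+\epsilon$, \eqref{eq:lik} gives $\Lambda'_{i,n}(x)\ge\epsilon^2L/C$. Hence $\mathcal X$ has length at most $C_\epsilon\gamma s_T/L$. Given $\F_\xi$ and $\mu_i$, the density of $\mu_j$ is proportional to $p_jq_{j,N_j(\xi)}$. Lemma~\ref{lem:model}(b) yields
\[
 \Pp\{\mu_j\in\mathcal X,\ N_j(\xi)\le QL/\chi\}\le C_\epsilon\sqrt{QL/\chi}\,\gamma s_T/L=C_\epsilon\sqrt Q\,\gamma.
\]
Let $\gamma\downarrow0$ and then $\epsilon\downarrow0$ to obtain \eqref{eq:exit}.

\emph{Case $r=1$: the route.}
Choose a fixed $k_0$ such that any $k_0$ switches cost more than the largest value of $\Gamma_1$. Since $t_0\le H$ typically, it suffices to consider paths with fewer than $k_0$ switches by time $t_0$. Let $\xi_k$ be the smaller of $t_0$ and the last time of the $k$th run of equal actions. It is a stopping time because $A_{t+1}$ is $\F_t$-measurable. On the paths considered, the last pull of each inferior arm up to $t_0$ occurs at one of $\xi_1,\dots,\xi_{k_0}$. By \eqref{eq:exit}, typically $N_{i^*}>QL/\chi$ at all of these last pulls.

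By \eqref{eq:short}, $N_{i^*}(\zeta)\le QL/\chi$ with probability as close to one as desired when $Q$ is large. The pull that takes $N_{i^*}$ above $QL/\chi$ then occurs after $\zeta$. It is followed by a pull of every inferior arm, and then by a pull of $i^*$ in $(t_0,2t_0]$. The charge from time $\zeta$ onward is at least $c(\sigma_K,i^*)+\TSP(c)$.
\end{proof}

\subsection{Sufficiency: three schedules from one policy}\label{sec:sufficiency}
Fix $r$ and $\gamma>0$, and choose an adaptive order $\sigma$ with $\E\Gamma_r(\sigma)\le\TT_r+\gamma$. It is specified by finitely many finite-valued decision functions. By approximation in prior measure, we may take each to be constant on the cells of a finite rectangular partition. If we feed these functions sample means based on a number of pulls tending to infinity, they reproduce $\sigma$ with probability tending to one. Each first pass below uses this rule.

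\paragraph{Vanishing excess.}
Let $A^\circ=\widehat B$, with $B$ from Lemma~\ref{lem:sim}(c). By \eqref{eq:splice}, $\EE_T(A^\circ)\le C/L$. Screening and finishing use a bounded number of switches apart from $U$. Thus
\begin{equation}\label{eq:ui}
 S(A^\circ)\le C+S',\qquad S'=S(B)\ind_{F^c}+CL\ind_{F'},\qquad \E S'\le CL^4L^{-5}+CL^{-25}\to0,
\end{equation}
by Cauchy--Schwarz and \eqref{eq:screen}. With probability tending to one, screening follows $\sigma$, ends after one round with $J=i^*$, and $F'$ does not occur. The charge is then at most $\Gamma_1(\sigma)$, since skipping arms cannot increase it. By \eqref{eq:ui}, the other outcomes contribute $o(1)$ to the expected charge. Letting $\gamma\downarrow0$ proves $\limsup\VV_T(G)\le\TT_1$ when $G\gg1/L$.

\paragraph{Excess above $s_T$.}
Fix $\epsilon>0$ and $Q\ge1$. The prefix $\Pi_2$ first makes a pass with $m=\lfloor L/(C_2\chi)\rfloor$ pulls per arm. By Lemma~\ref{lem:model}(c), a large $C_2$ ensures $m<\nu_i$ on $\Omega_1$ for $i\ne i^*$. Let $\hat\mu$ be the vector of sample means and $j$ the index of its largest coordinate. If $\hat\mu\notin\Theta_\epsilon$, the prefix stops. Otherwise it follows a cheapest walk from its current arm through all arms to $j$. Along the way it brings each $i\ne j$ up to
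\[
 \hat n_i=\lceil L/d(\hat\mu_i,\hat\mu_j)+Qs_T\rceil
\]
pulls, skipping arms that need none. We use the policy $\Pi_2\triangleright A^\circ$.

On $D=\Omega_0\cap\{\hat\mu\in\Theta_\epsilon\}$, we have $j=i^*$ and $\mu\in\Theta_{\epsilon/2}$. Smoothness of $1/d$ away from the diagonal and Lemma~\ref{lem:model}(d) give
\begin{equation}\label{eq:plugin}
 \E\bigl[|\hat n_i-Qs_T-\nu_i|;D,\ i\ne j\bigr]\le1+C_\epsilon L\,\E\lVert\hat\mu-\mu\rVert+C_\epsilon\sqrt L\le C_\epsilon s_T,
\end{equation}
because $L/\sqrt m\le Cs_T$. Apply Lemma~\ref{lem:sim}(a). On $\Omega_{A^\circ}$, the added regret is at most $\sum_{i\ne j}\Delta_i(\hat n_i-\nu_i)^+\ind_D$. The complement contributes at most $C_{\epsilon,Q}L^2\delta$ in expectation. The excess is therefore at most $C_{\epsilon,Q}s_T$, which is below $G$ when $G\gg s_T$.

By \eqref{eq:op}, $N_i^{A^\circ}(H)-\nu_i=o_{\Pp}(s_T)$ for $i\ne i^*$. Together with \eqref{eq:plugin} and Markov's inequality, this shows that $D$ holds and $N_i^{A^\circ}(H)\le\hat n_i$ for all $i\ne j$ with probability at least $1-C\epsilon-C_\epsilon/Q-o(1)$. On that event, Lemma~\ref{lem:sim}(a) shows that only $i^*$ is pulled between the end of the prefix and time $H$. The charge is then at most $\Gamma_2(\sigma)$ if the first pass followed $\sigma$. On every outcome there are at most $C+S'$ switches. Hence
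\[
 \limsup\VV_T(G)\le\TT_2+\gamma+C\epsilon+C_\epsilon/Q.
\]
Let $Q\to\infty$, and then $\epsilon,\gamma\downarrow0$.

\paragraph{Excess above $\log T$.}
Let $\Pi_3$ make one pass with $\lceil QL\rceil$ pulls per arm. By Lemma~\ref{lem:sim}(a), $\Pi_3\triangleright A^\circ$ has excess at most $CQL$. By \eqref{eq:op}, $N_i^{A^\circ}(H)\le QL$ for all $i\ne i^*$ with probability at least $\Pp(\min_{i\ne i^*}d_i>1/Q)-o(1)$. On that event only $i^*$ is pulled between the end of the pass and time $H$. As before, \eqref{eq:ui} controls the remaining outcomes. Letting $Q\to\infty$ and $\gamma\downarrow0$ gives $\limsup\VV_T(G)\le\TT_3$ when $G\gg L$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Discussion and limitations}\label{sec:discussion}
For a patient learner, switching costs cause no limiting loss of reward. Their whole effect is the charge for two passes through the arms, each followed by a move to the best arm. This charge is the same for finite horizons and for discounting.

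Unlike the policies of \cite{nguyen}, ours use the law of the lifetime. Some dependence on $T$ is unavoidable, by the usual incomplete-learning argument \cite{rothschild}. Suppose that a single infinite policy switches finitely often with positive probability. Then, for some $j$ and $n$, it pulls arm $j$ exactly $n$ times with positive probability. The posterior from $n$ rewards has full support, so this also happens with positive probability when $j=i^*$. The regret of that policy is linear in $T$.

The results are asymptotic, and the scales involved separate slowly. We make no claim about moderate horizons or a growing number of arms. On an event of probability $O(L^{-10})$, the construction simulates a nearly optimal uncharged policy. The Gittins rule can serve under discounting, whereas we give no efficient substitute for a fixed horizon. The proof uses independent priors with a common support. It leaves open dependent priors, excess below order $1/\log T$, and the behavior inside the two critical windows $G\asymp s_T$ and $G\asymp\log T$.

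\appendix
\section{Simulation and auxiliary policies}\label{app:simulation}
\begin{proof}[Proof of Lemma~\ref{lem:sim}]
(a) The count bound is clear during the prefix. Suppose that a later real pull, at time $t$, serves the $s$th request of $A$. The real counts are then $\max\{n_i,N_i^A(s)\}$. They sum to $t$, so $s\le t$, and the bound follows. The real pulls after the prefix and through time $H$ form a subsequence of $A_1,\dots,A_H$. This gives the switch count.

(b) In round $k=0,\dots,\lceil2\log_2T\rceil$, bring each active arm to $2^k\lceil L\rceil$ pulls. Deactivate the arms whose average is more than $2C_32^{-k/2}$ below the largest active average. After the last round, play a surviving arm forever. There are at most $CL$ switches.

For large $C_3$, Lemma~\ref{lem:model}(a) puts every round-$k$ average within $C_32^{-k/2}$ of its mean, outside an event of $\Pp_\mu$-probability $T^{-2}$. That event contributes at most $L/T$ to the regret. Off it, the best arm survives, and any arm surviving round $k$ has $\Delta_i\le4C_32^{-k/2}$. An arm with $\Delta_i>4C_3/T$ is therefore pulled at most $CL(1+\Delta_i^{-2})$ times. Any other arm contributes at most $T\Delta_i\le4C_3$. This proves the conditional bound. The bounded density and bounded mean of $\Delta_i$ give $\E\bar\ell(\mu)\le CL^2$.

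(c) Choose $B_0$ with $\EE_T(B_0)\le1/L$, so that $\RR_T(B_0)\le CL^2$ by (b). Let $B$ simulate $B_0$ from stored rewards. When $B_0$ requests an unseen reward $Y_{i,n}$, the policy $B$ pulls arm $i$ in a block of length $1+\lfloor n^{5/6}/L^3\rfloor$. As in (a), the simulated clock never runs ahead of the real one. Thus $N_i^B(t)\le(1+L^{-3})N_i^{B_0}(t)$, and $\EE_T(B)\le C/L$.

At most $1+L^32^{k/6}$ blocks of an arm start at an index in $[2^k,2^{k+1})$. So arm $i$ starts at most $CL^3N_i^{B_0}(H)^{1/6}$ blocks by time $H$. Every switch enters or leaves a block of an inferior arm. Finally, $N^{1/3}\le\Delta N+\Delta^{-1/2}$ for $\Delta>0$, as one sees by comparing $N$ with $\Delta^{-3/2}$. Hence
\[
 \E[S(B)^2]\le CL^6\,\E\sum_{i\ne i^*}N_i^{B_0}(H)^{1/3}
 \le CL^6\Bigl\{\RR_T(B_0)+\E\sum_{i\ne i^*}\Delta_i^{-1/2}\Bigr\}\le CL^8.\qedhere
\]
\end{proof}

\section{Optimality of the finishing stage}\label{app:finish}
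We prove the three parts of Lemma~\ref{lem:finish} in turn. Taking $\tau=M$ in \eqref{eq:stop} gives $0\le\varphi_i\le LM$. Also $g_i(x)=\varphi_i(x)-Mx$ is nonincreasing, because the corresponding function for each fixed stopping rule is nonincreasing. By \eqref{eq:screen}, $\Pp(F,\ J\ne i^*)$ is negligible.

\subsection{The lower bound}
Let $A$ begin with $\Pi_1$. Put
\[
 x_i=\max_{j\ne i}\mu_j,\qquad \tau_i'=\min\bigl\{M,\max\{n_i,N_i(H)\}\bigr\}.
\]
Condition on $\G$, $H$, the seed, and the means and rewards of all other arms. This fixes $x_i$ and leaves arm $i$ with its conditional law given $\G$. Whether the policy requests $Y_{i,n+1}$ by time $H$ now depends only on $Y_{i,1},\dots,Y_{i,n}$. So $\tau_i'$ is admissible in \eqref{eq:stop}. Since $(x_i-\mu_i)^+=\Delta_i$,
\begin{equation}\label{eq:genie}
 \E[\varphi_i(x_i);F,\ J\ne i]\le\E\bigl[\Delta_i\tau_i'+T(\mu_i-x_i)^+\ind_{\{\tau_i'<M\}};F,\ J\ne i\bigr].
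\end{equation}
Let $\xi_i\le\infty$ be the time of the $M$th pull of arm $i$, so that $\{\tau_i'<M\}=\{H<\xi_i\}$. Write $\E_H$ for integration over $H$ alone. The means, rewards and actions are independent of $H$. Thus \eqref{eq:life}, whose first inequality also holds at $t=\infty$, gives
\[
 T\,\E_H\ind_{\{H<\xi_i\}}\le\E_H\min\{H,\xi_i-1\}\le\E_H\{H-N_i(H)+M\}.
\]
The sum over $i$ of the right side of \eqref{eq:genie} is therefore at most $\E[\Sigma;F]$, where
\[
 \Sigma=\sum_{i\ne J}\bigl[\Delta_i\tau_i'+(\mu_i-x_i)^+\{H-N_i(H)+M\}\bigr].
\]
If $J=i^*$ and $H\ge Km_{44}$, the second terms vanish and $\tau_i'\le N_i(H)$, so $\Sigma\le\ell(A)$. In general, only $i=i^*$ can have $\mu_i>x_i$, and each pull of another arm then has regret at least $\mu_i-x_i$. Thus $\Sigma\le\ell(A)+CLM$ always. The event $F\cap\{J\ne i^*\text{ or }H<Km_{44}\}$ has negligible probability. So $\E[\Sigma;F]$ exceeds $\E[\ell(A);F]$ by at most a negligible amount. Finally, $x_i=\mu_J$ when $i\ne J=i^*$, so the sum of the left sides of \eqref{eq:genie} differs negligibly from $\Phi$. This proves (a).

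Applying (a) to $\Pi_1\triangleright U$ and using \eqref{eq:free} also gives $\Phi\le CL^2$.

\subsection{The upper bound}
Let $D=\{\mu_J-\eta\le X\le\mu_J\}$. Lemma~\ref{lem:model}(a) gives $\Pp(F\setminus D)\le2e^{-1/(C\eta)}\le T^{-2}$. On $F\cap D$,
\[
 \varphi_i(X)-\varphi_i(\mu_J)\le g_i(\mu_J-\eta)-g_i(\mu_J).
\]
The right side is nonnegative, and monotonicity gives
\[
 \int_a^b\{g_i(x-\eta)-g_i(x)\}\,dx\le\eta\{g_i(a-\eta)-g_i(b)\}\le3\eta LM.
\]
Given $\G$, the density of $\mu_J$ is at most $C\delta^{-\kappa}\sqrt M$ on $I_\delta$, by Lemma~\ref{lem:model}(b). Use $\varphi_i\le LM$ when $D$ fails or $\mu_J\notin I_\delta$. We obtain
\begin{equation}\label{eq:continuity}
 \sum_i\E[\varphi_i(X);F,\ J\ne i]\le\Phi+C\eta\delta^{-\kappa}LM^{3/2}+CLM\delta\le\Phi+CL/M.
\end{equation}

On $F'$, let $\ell_U$ be the regret of the first $H$ pulls of the fresh run of $U$. We claim that on $F$,
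\begin{equation}\label{eq:pathwise}
\begin{aligned}
 \ell(A)\le{}&\sum_{i\ne J}\bigl\{(X-\mu_i)^+\tau_i+H(\mu_i-X)^+\ind_{\{\tau_i<M\}}\bigr\}\\
 &+K\eta M+CL\eta^{-3}\ind_{\{J\ne i^*\}}+LH\ind_{D^c}+\ell_U\ind_{F'}.
\end{aligned}
\end{equation}
This is clear off $D$, so assume $D$. If $J=i^*$, each pull of $i\ne J$ before step 3 has regret at most $(X-\mu_i)^++\eta$. If $J\ne i^*$, the pulls before step 3 have total regret at most $CL\eta^{-3}$. A commitment to $J$ occurs only when all $\tau_i<M$, and it costs at most $H\Delta_J\le H\sum_{i\ne J}(\mu_i-X)^+$. This proves \eqref{eq:pathwise}.

Given $\G$, the level $X$ is independent of the arms other than $J$. The lifetime is independent with mean $T$. Hence the expectation on $F$ of the sum in \eqref{eq:pathwise} equals the left side of \eqref{eq:continuity}. The next three terms contribute $O(L^{-3})$.

It remains to bound the last term. On $F'\cap\Omega_0\cap D$, some $i\ne J$ has $\tau_i=M$, and \eqref{eq:screen} gives $X-\mu_i\ge L^{-22}/2$. Since the sum in \eqref{eq:pathwise} has expectation at most $CL^2$, Markov's inequality gives
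\[
 \Pp(F')\le CL^{24}/M+\Pp(\Omega_0^c)+T^{-2}\le CL^{-26}.
\]
On $F\cap\Omega_0$, we have $\bar\ell(\mu)\le CL^{23}$. Therefore
\[
 \E[\ell_U;F']\le\E[\bar\ell(\mu);F']\le CL^{23}\Pp(F')+\E\bar\ell(\mu)\,\sup_\mu\Pp_\mu(\Omega_0^c)\le CL^{-3}.
\]
The errors sum to at most $L^{-2}$, which proves (b).

\subsection{The stopping value}
To bound $\varphi_i(x)$ for $x\in I$, let $\tau$ be the first $n\ge n_i$ at which the posterior probability of $\{\mu_i>x\}$ is at most $1/(TL)$, capped at $M$. The second term of \eqref{eq:stop} then has expectation at most one. Given $\G$, the mean $\mu_J$ is independent of each arm $i\ne J$. We may thus use this rule with $x=\mu_J$ to get
\[
 \E[\varphi_i(\mu_J);F,\ J\ne i]\le1+\E[\Delta_i\tau;F\cap\Omega_1,\ i\ne i^*]+CLM\delta.
\]

On $F\cap\Omega_1$, we claim that $\tau\le\min\{\nu_i^+,M\}$. Suppose $n=\nu_i^+\le M$, and recall that $n>n_i$. Since $q_{i,n}(\mu^*)<q_{i,n}(\mu_i)$ and $\mu_i<\mu^*$, the derivative in \eqref{eq:lik} shows that $q_{i,n}$ decreases on $[\mu^*,b]$. By Lemma~\ref{lem:model}(b), the posterior mass of that interval is at most
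\[
 \frac{q_{i,n}(\mu^*)}{\int p_iq_{i,n}}
 =e^{-\Lambda_{i,n}(\mu^*)}\frac{q_{i,n}(\mu_i)}{\int p_iq_{i,n}}
 \le\frac{C\delta^{-\kappa}\sqrt M\,e^{-h^2}}{T}\le\frac1{TL}.
\]
This proves the claim, and hence $\tau\le\nu_i+(\nu_i^+-\nu_i^-)$. By \eqref{eq:screen}, Lemma~\ref{lem:model}(d) and the bounded density of $\Delta_i$,
\[
 \E[\Delta_i(\nu_i^+-\nu_i^-);F\cap\Omega_1,\ i\ne i^*]\le Ch^2\,\E[\Delta_i^{-1};\Delta_i\ge L^{-22}]\le Ch^3.
\]
Summing over $i$ proves (c).\hfill$\square$

\end{document}
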